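# Extreme Heights of Nonintersecting Brownian Interfaces with Unequal Stiffnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ nonintersecting elastic interfaces in equilibrium above an infinitely long substrate. Their stiffnesses form an arbitrary sequence bounded away from $0$ and $\infty$. Each interface feels the same convex potential, of regular growth, multiplied by its stiffness. For equal stiffnesses and harmonic confinement the squared heights are Wishart eigenvalues, while for general stiffnesses no exact solution is known. We prove that (i) the uppermost interfaces, centered at the mean maximal height, have a scaling limit with the Tracy–Widom exponents, and this limit does not depend on the potential; (ii) its law at one point of the substrate determines every stiffness, so that it is an Airy point process only when all stiffnesses are equal; (iii) for nondecreasing potentials, the lowermost interfaces also have a limit, independent of the potential, which determines every stiffness. The main tool is a covariance inequality for the gaps, with a constant independent of $N$ and of the stiffnesses.

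## I. Introduction

Elastic lines that cannot cross were introduced by de Gennes [1], and Fisher [2] made them a basic model of wetting and of domain walls. Nadal and Majumdar [3] placed $N$ such lines above a wall, in the potential $b^2h^2/2+\alpha(\alpha-1)/(2h^2)$, and found that the squared heights are distributed as Wishart eigenvalues. The highest line then fluctuates on the scale $N^{-1/6}$, with the Tracy–Widom law [4]. The lowest lies at a distance of order $N^{-1/2}$ from the wall and is described by the Bessel kernel [5].

This solution requires identical lines, which behave as free fermions. The systems that motivate the model need not be of this kind. Interfaces between different pairs of phases have different tensions, and steps on a vicinal surface can alternate in stiffness [6]. Fisher and Gelfand [7] solved the reunion problem for three dissimilar walkers. For more lines, exact solutions are known for the special stiffnesses that make the configuration space a chamber of a reflection group, and other choices appear numerically to be chaotic [8].

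For equal stiffnesses the Airy limit is very robust. It holds for general smooth potentials [9]. It holds for the linear potential above a wall [10, 11], by [12, 13]. It is also characterized by a resampling property together with parabolic decay [14, 15]. All these results concern identical Brownian motions. We ask whether the extreme interfaces still have a scaling limit when the stiffnesses differ, and whether it is the random matrix one. We know of no earlier theorem on this question.

We number the interfaces from the top, $h_1>\dots>h_N$, and give a periodic configuration the weight

$$\exp\Big\{-\sum_{i=1}^N m_i\int_0^L\Big[\tfrac12h_i'(x)^2+V(h_i(x))\Big]dx\Big\}.\tag{1}$$

The limit $L\to\infty$ is always taken first. The stiffnesses lie in a fixed interval $[m_-,m_+]\subset(0,\infty)$. No periodicity or randomness is assumed. We treat three kinds of confinement.

- **(A)** There is a hard wall at $0$. The potential $V\in C^1[0,\infty)$ is convex, nondecreasing and nonconstant. For large $h$ it is $C^2$, with $hV''(h)\le CV'(h)$. Every power $h^q$, $q\ge1$, qualifies.
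- **(B)** There is a hard wall at $0$, and $V$ is the potential of [3], with $b>0$ and $\alpha>1$.
- **(C)** There is no wall, and $V=b^2h^2/2$.

Our main results are the following.

• **The uppermost interfaces have a scaling limit.**

**Theorem 1.** *Fix a sequence $m=(m_1,m_2,\dots)$ in $[m_-,m_+]$ and give the $i$-th interface from the top the stiffness $m_i$. In any of the cases (A)–(C), put $g=V'(\langle h_1\rangle)$ and*

$$\xi^N_i(t)=g^{1/3}\big[h_i(g^{-2/3}t)-\langle h_1\rangle\big].$$

*As $N\to\infty$, these curves converge jointly in law, locally uniformly in $t$, to a stationary family $\mathcal A^m=(\mathcal A^m_i)_{i\ge1}$. Its law depends only on $m$.*

In cases (B) and (C), and for the harmonic potential in (A), $g$ is of order $\sqrt N$. The exponent $N^{-1/6}$ therefore survives.

• **The limit remembers every stiffness.**

**Theorem 2.** *Write $\mathcal A_i=\mathcal A^m_i(0)$. Then*

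$$\log{\rm Prob}(\mathcal A_1>s)\sim-\frac{4\sqrt2}{3}\,m_1s^{3/2}\qquad(s\to\infty),\tag{2}$$

$${\rm Prob}(\mathcal A_k-\mathcal A_{k+1}<y)\sim\frac23\,\frac{m_1+\dots+m_k}{m_k^{-1}+m_{k+1}^{-1}}\,y^3\qquad(y\to0).\tag{3}$$

*The point processes $\mathcal A^m(0)$ and $\mathcal A^{m'}(0)$ agree in law up to a shift and a dilation if and only if $m$ and $m'$ are proportional. In particular, the Airy point process arises exactly for constant $m$. For $m=(\epsilon,1,\epsilon,1,\dots)$ with $\epsilon$ small, the single variable $\mathcal A_1$ is not a shifted and dilated Tracy–Widom variable.*

Changing one stiffness, at any fixed depth, thus changes the limit.

• **The lowermost interfaces behave in the same way.**

**Theorem 3.** *Assume (A). Fix a sequence $n=(n_1,n_2,\dots)$ in $[m_-,m_+]$ and give the $j$-th interface from the bottom the stiffness $n_j$. Put $p=\sum_im_i\langle V'(h_i)\rangle$. The curves*

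$$\zeta^N_j(t)=p^{1/3}h_{N+1-j}(p^{-2/3}t)$$

*converge, in the sense of Theorem 1, to a family $\mathcal B^n$ whose law depends only on $n$. With $\mathcal B_j=\mathcal B^n_j(0)$, $\mathcal B_0=0$ and $n_0^{-1}=0$,*

$${\rm Prob}(\mathcal B_{j+1}-\mathcal B_j<y)\sim\frac23\,\frac{y^3}{n_j^{-1}+n_{j+1}^{-1}}\qquad(y\to0,\ j\ge0).\tag{4}$$

*The processes $\mathcal B^n(0)$ and $\mathcal B^{n'}(0)$ agree in law up to a dilation if and only if $n$ and $n'$ are proportional.*

For the harmonic potential, $p^{-1/3}$ is of order $N^{-1/2}$. The hard edge of the Wishart ensemble corresponds to constant $n$.

The difficulty is to show, without formulas, that an interface deep in the stack hardly moves. We regard a gap as the length of a vector in $\mathbb R^3$. This preserves convexity, and the direction of the vector decorrelates quickly. A third order Bochner identity turns this decorrelation into a bound on the compressibility of the stack. The argument uses the Helffer–Sjöstrand representation [17] and is modelled on the second order variance inequalities of Klartag and of Barthe and Klartag [18]. The limits then follow by monotone comparison with curved walls, an idea found in [10, 15].

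Section II sets up the model and gives the estimates on gaps. Section III treats the fluctuations, the maximal height and the minimal height. Section IV concludes. Two computations are placed in the appendices.

## II. The model

Constants $c,C>0$ may depend on $V$ and $m_\pm$ unless they are called absolute. The symbol $\asymp$ means equality up to such constants, and ${\rm sd}$ is the standard deviation.

### A. The ground state

The transfer operator of (1) is generated by

$$\hat H=\sum_{i=1}^N\Big[-\frac1{2m_i}\partial_i^2+m_iV(h_i)\Big],\tag{5}$$

with Dirichlet conditions on the ordered chamber. Let $\Psi>0$ be the normalized ground state and $E$ its energy. For $L\to\infty$ the heights form a stationary reversible diffusion in $x$, with density $\Psi^2$. Its generator is $-\Lambda$, where $\Lambda=\Psi^{-1}(\hat H-E)\Psi$, and its Dirichlet form is

$$\mathcal E(F)=\sum_i\frac{\langle(\partial_iF)^2\rangle}{2m_i}.$$

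We use four standard facts.

**(F1) Log-concavity.** The ground state of a convex potential on a convex domain is log-concave, and so are the marginals of its square. A quadratic lower bound on the convexity of the potential gives the corresponding Gaussian factor in the ground state [16]. A log-concave real variable $X$ satisfies

$${\rm Prob}\big(|X-\langle X\rangle|>r\,{\rm sd}(X)\big)\le Ce^{-cr},\qquad{\rm Prob}(X\ge\langle X\rangle)\ge1/e,$$

and $\langle X^q\rangle\le C_q\langle X\rangle^q$ if $X\ge0$ [19].

**(F2) Resampling.** Fix a group of consecutive lines and an interval, and condition on everything else. By the Feynman–Kac formula, these lines are Brownian bridges of variance rates $1/m_i$. They are weighted by the potential and conditioned to remain ordered between their floor and ceiling.

**(F3) Monotonicity.** This conditional law increases stochastically with the endpoints, the floor and the ceiling. Indeed, discretize $x$. Each kernel $e^{-m_i(h-h')^2/2\delta}$ is log-supermodular, and the ordering constraints are stable under pointwise maxima and minima. The Holley–Preston criterion [20] applies, and we let the mesh tend to zero. For equal stiffnesses this is the monotonicity of [14].

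**(F4) Increments.** By reversibility, an increment of $h_i$ is half the sum of a forward and a backward Brownian increment [21]. Hence

$${\rm Prob}\Big(\sup_{0\le x\le\delta}|h_i(x)-h_i(0)|>r\Big)\le Ce^{-cr^2/\delta}.$$

This bound is invariant under diffusive scaling and does not involve the potential.

### B. Gaps as radii

In the rest of Section II, $V$ is any convex confining potential. We also allow an extra term $\theta h_1$ in (5), with $\theta\ge0$, for use in Appendix B. Put

$$y_k=h_k-h_{k+1},\qquad\sigma_k=m_k^{-1}+m_{k+1}^{-1},\qquad P_k=\theta+\sum_{i\le k}m_i\langle V'(h_i)\rangle,$$

with $y_N=h_N$ and $\sigma_N=m_N^{-1}$. The number $P_k$ is the pressure across the $k$-th gap. Call $k$ *admissible* if $k<N$, or if $k=N$, there is a wall, and $V$ is nondecreasing.

Let $S$ be a set of admissible indices, no two of them consecutive. For $k\in S$ with $k<N$, introduce $z_k\in\mathbb R$ and $Y_k\in\mathbb R^3$ by

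$$h_k=z_k+\frac{m_{k+1}}{m_k+m_{k+1}}|Y_k|,\qquad h_{k+1}=z_k-\frac{m_k}{m_k+m_{k+1}}|Y_k|.\tag{6}$$

If $N\in S$, put $h_N=|Y_N|$. The other heights remain coordinates.

**Lemma 1.** *In these variables, $\Psi/\prod_{k\in S}y_k$ is proportional to the ground state of a Schrödinger operator with a convex potential on a convex domain. This operator is invariant under rotations of each $Y_k$, and its kinetic term in $Y_k$ is $-\frac12\sigma_k\Delta_{Y_k}$.*

*Proof.* The kinetic energy of a pair splits into a center of mass term and $-\frac12\sigma_k\partial_{y_k}^2$. Division by $y_k$ maps the latter, with its Dirichlet condition, to the radial part of $-\frac12\sigma_k\Delta_{Y_k}$. The set $Y_k=0$ has zero capacity and carries no boundary condition. The new operator has a unique ground state, which is therefore radial. This identifies it.

The remaining constraints are $y_j>0$ for $j\notin S$. By (6), each such $y_j$ is a concave function of the new variables, so the domain is convex.

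The potential $m_kV(h_k)+m_{k+1}V(h_{k+1})$ is convex in $(z_k,y_k)$. Its derivative in $y_k$ is $\sigma_k^{-1}[V'(h_k)-V'(h_{k+1})]\ge0$. It is therefore convex in $(z_k,Y_k)$. The terms $m_NV(|Y_N|)$ and $\theta h_1$ are convex as well. ∎

**Lemma 2.** *Suppose that $V$ is $C^1$ up to the wall and grows at most polynomially. For admissible $k$, the density of $y_k$ is $y^2r_k(y)$, where*

$$r_k(0)=2P_k/\sigma_k.\tag{7}$$

*Put $d_k=(\sigma_k/P_k)^{1/3}$. With absolute constants,*

$$\langle y_k\rangle\asymp{\rm sd}(y_k)\asymp d_k,\qquad e^{-Cy/d_k}\le\frac{r_k(y)}{r_k(0)}\le1\quad(y\le cd_k).\tag{8}$$

*Proof.* By Lemma 1 with $S=\{k\}$, the vector $Y_k$ has a radial log-concave density. So $r_k$ is log-concave and nonincreasing.

Since $\Psi$ decays exponentially, its Laplacian is square integrable. Regularity on convex domains [22] gives $\Psi\in H^2$. In the coordinates $y_1,\dots,y_N$, the coefficient of $\partial_{y_k}^2$ in $\hat H$ is $-\sigma_k/2$.

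Multiply $(\hat H-E)\Psi=0$ by $\partial_{y_k}\Psi$ and integrate by parts. Tangential derivatives of $\Psi$ vanish on each face, so only the face $y_k=0$ contributes. We get

$$\frac{\sigma_k}4\int_{y_k=0}(\partial_{y_k}\Psi)^2-\frac12P_k=0.$$

The map $y_k\mapsto\Psi$ is $C^1$ with values in $L^2$ of the other variables. The integral therefore equals $r_k(0)$, which proves (7).

Let $y_*=\sup\{y:r_k(y)\ge r_k(0)/e\}$. By log-concavity, $r_k(y)/r_k(0)$ lies between $e^{-y/y_*}$ and $1$ for $y<y_*$, and below $e^{-y/y_*}$ for $y>y_*$. Normalization gives $r_k(0)y_*^3\asymp1$, and (8) follows. ∎

### C. A covariance inequality

The next estimate takes the place of the determinantal formulas.

**Proposition 3.** *There is an absolute constant $C$ such that, for $f=\sum_ka_ky_k$ with admissible indices $k$ and for every Lipschitz function $F$,*

$${\rm Cov}(f,F)^2\le C\,\mathcal E(F)\sum_k\frac{a_k^2\langle y_k\rangle^4}{\sigma_k}.\tag{9}$$

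In physical terms, the stack responds to static forces no more than a chain of independent springs does. The proof is in Appendix A.

## III. Statistical properties of the model

### A. Mean positions and fluctuations

From now on $\theta=0$. The following bounds are uniform in the stiffnesses.

**Proposition 4.** *In cases (A)–(C), $\langle h_1\rangle\to\infty$ and $g^{1/3}\langle h_1\rangle\asymp N^{2/3}$. For large $N$,*

$$\langle y_k\rangle\le C(gk)^{-1/3}\qquad(k\le N/2),\tag{10}$$

$${\rm sd}(h_k)\le C(gk)^{-1/3}\log(k+1)\qquad(k\le N/4).\tag{11}$$

*In case (A), $P_k\asymp gk$ for all $k\le N$.*

*Proof.* We begin with the means.

*Case (A).* The numbers $g_i=\langle V'(h_i)\rangle$ are nonnegative and decrease with $i$. Hence $c(k/N)P_N\le P_k\le P_N$. Summing (8) gives

$$\langle h_1\rangle\asymp\langle h_{\lceil N/2\rceil}\rangle\asymp NP_N^{-1/3}.\tag{12}$$

The growth condition gives $V'(\lambda h)\le\lambda^CV'(h)$ for $\lambda\ge1$ and $h$ above some $h_*$. With (F1), this yields

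$$g_1\le CV'(\max\{\langle h_1\rangle,h_*\}),\qquad g_i\ge V'(\langle h_i\rangle)/e.$$

If $\langle h_1\rangle$ were bounded along a subsequence, we would have $P_N=O(N)$, contradicting (12). So $\langle h_1\rangle\to\infty$, and $g_i\asymp g$ for $i\le N/2$. Thus $P_k\asymp gk$, and (10) holds for all $k\le N$.

*Case (B).* Replace $V$ by $V(\cdot+\delta)$ with $0<\delta\le1$, so that Lemma 2 applies. Comparison of quadratic forms with the case of equal stiffnesses gives $E\le CN^2$. It also shows that, for $k\le N/2$, the lines below $h_k$ have kinetic energy at least $cN^3h_k^{-2}$.

For a bounded Lipschitz function $w$ of $h_k$, the trial state $w\Psi$ therefore gives

$$cN^3\langle w^2h_k^{-2}\rangle\le E\langle w^2\rangle+\mathcal E(w).$$

Take $w=1$, and then truncations of $w=1/h_k$. We obtain $\langle h_k^{-2}\rangle\le C/N$ and $\langle h_k^{-4}\rangle\le C/N^2$. Hence $\langle h_k\rangle\ge c\sqrt N$, $P_k\ge ck\sqrt N$ and $\langle y_k\rangle\le C(k\sqrt N)^{-1/3}$.

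The bound on $E$ gives $\langle h_{\lfloor N/2\rfloor}\rangle\le C\sqrt N$. Adding the gaps, $\langle h_1\rangle\asymp\sqrt N$. These bounds are uniform in $\delta$. The ground states converge as $\delta\to0$, by the compactness argument of Appendix A, so the bounds hold for $V$, and $g\asymp\sqrt N$.

*Case (C).* The center of mass separates and has mean zero, so $P_0=P_N=0$. Also $P_k$ is a concave function of $m_1+\dots+m_k$. With $P_*=\max_kP_k$, we have

$$cP_*\min\{k,N-k\}/N\le P_k\le P_*.$$

By (8), $\langle h_1\rangle\le\langle h_1-h_N\rangle\le CNP_*^{-1/3}$, and every mean gap is at least $cP_*^{-1/3}$. Since $P_*=\frac12b^2\sum_im_i|\langle h_i\rangle|$,

$$cN^2P_*^{-1/3}\le P_*\le CN\langle h_1\rangle\le CN^2P_*^{-1/3}.$$

Thus $P_*\asymp N^{3/2}$ and $g\asymp\langle h_1\rangle\asymp\sqrt N$, which gives (10).

*Fluctuations.* Let $G_\ell=\ell^{-1}(h_k+\dots+h_{k+\ell-1})$, where $h_i=0$ for $i>N$. The difference $f=G_\ell-G_{2\ell}$ has $\mathcal E(f)\le C/\ell$. It is a combination of the gaps $y_j$ with $k\le j<k+2\ell$, with coefficients $0\le a_j\le(j-k+1)/\ell$. Taking $F=f$ in (9) and using (10),

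$${\rm Var}(f)^2\le\frac C\ell\sum_{r=1}^{2\ell}\frac{r^2}{\ell^2}\,[g(k+r)]^{-4/3}\le C\,[g(k+\ell)]^{-4/3}.\tag{13}$$

In case (A) this holds for every $\ell$, and $G_\ell\to0$ as $\ell\to\infty$. Adding the standard deviations over $\ell=1,2,4,\dots$ gives (11).

In cases (B) and (C), stop the telescoping sum at $G_\ell$, where $\ell$ is the largest power of two not exceeding $N/4$. Here $V''\ge b^2$, so $\Psi^2$ is $e^{-b\sum m_ih_i^2}$ times a log-concave function. The Brascamp–Lieb variance inequality [16] gives ${\rm sd}(G_\ell)\le CN^{-1/2}\asymp(gN)^{-1/3}$, and (11) follows again. ∎

### B. Maximal height: existence of the limit

We prove Theorem 1. By (11), the line of index $K+1$ is almost flat on the scale of the top line. We use it as a wall for the $K$ lines above it.

Let $Z^K$ be the stationary system of $K$ lines with stiffnesses $m_1,\dots,m_K$, above a wall, with $V(h)=h$. Put $\hat Z^K=Z^K-\langle Z^K_1\rangle$. By Proposition 4 and (F4), both $(\xi^N)$ and $(\hat Z^K)$ are tight. Their top lines have mean zero and bounded variance. Moreover $\langle Z^K_1\rangle$ and $|\langle\xi^N_{K+1}\rangle|$ are $O(K^{2/3})$.

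Below, $o(1)$ refers to $N\to\infty$ followed by $K\to\infty$. A *test function* is a bounded, increasing, Lipschitz function of finitely many values of the curves. Test functions determine convergence of finite-dimensional laws.

**The floor.** Put $\tilde\xi=\xi^N-\langle\xi^N_{K+1}\rangle$. With probability $1-o(1)$,

$$\sup_{|t|\le K}|\tilde\xi_{K+1}(t)|\le K^{-1/4},\qquad\tilde\xi_1(\pm K)\le K/2.\tag{14}$$

For the first bound, apply (11) and (F1) on a grid of mesh $1/K$, and (F4) between grid points. The second follows from Chebyshev's inequality.

**The potential.** In the rescaled variables the potential is

$$V_N(\xi)=g^{-2/3}\big[V(\langle h_1\rangle+g^{-1/3}\xi)-V(\langle h_1\rangle)\big].$$

Convexity gives $V_N(\xi)\ge\xi$. Since $g^{1/3}\langle h_1\rangle\to\infty$ and $V''/V'=O(1/h)$, we have $V_N(\xi)\to\xi$ locally uniformly.

Condition on the line $K+1$ and on the values at $\pm K$, subject to (14). Compare the conditional law of the top $K$ lines with the one for the potential $\xi$. The relative weight is at most $1$, and it tends to $1$ uniformly on bounded paths. For the potential $\xi$, the paths are stochastically bounded uniformly in these data, by (F3). We may therefore replace $V_N$ by $\xi$ at a cost $o(1)$ in total variation.

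**The comparison.** Let $\eta=1/K$, take $Z^K$ independent of $\xi^N$, and define

$$Z_i^\pm(t)=(1\mp\eta)^{-1/3}Z^K_i\big((1\mp\eta)^{2/3}t\big)\pm\big(\tfrac12\eta t^2+K^{-1/4}\big).$$

The first term is the stationary system for the potential $(1\mp\eta)h$. By the Cameron–Martin formula, adding the parabola restores the slope $1$. So $Z^\pm$ satisfies (F2) with potential $h$ and floor $\pm(\eta t^2/2+K^{-1/4})$.

On the event (14), the floor of $Z^+$ and its values at $\pm K$ lie above those of $\tilde\xi$. The floor of $Z^-$ lies below. So do its values at $\pm K$, with probability $1-o(1)$, because $\langle Z_1^K\rangle=o(K)$. By (F3), for every test function $\phi$,

$$\langle\phi(Z^-)\rangle-o(1)\le\langle\phi(\tilde\xi)\rangle\le\langle\phi(Z^+)\rangle+o(1).\tag{15}$$

The errors are uniform over vertical translates of $\phi$.

Since $\eta\langle Z^K_1\rangle\to0$, each $Z_i^\pm(t)-\langle Z_1^K\rangle$ differs from $\hat Z^K_i(t)$ by $o(1)$ in probability. Hence there are constants $c_{K,N}$ such that

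$$\langle\phi(\xi^N+c_{K,N})\rangle-\langle\phi(\hat Z^K)\rangle=o(1).$$

Take any limit point of $(\xi^N)$ and any limit point of $(\hat Z^K)$. A diagonal argument shows that they agree up to a constant shift. Both top lines have mean zero, so the shift vanishes. Both sequences therefore converge, to the same limit. Since $Z^K$ involves only $m$, Theorem 1 is proved. ∎

### C. Maximal height: dependence on the stiffnesses

We prove Theorem 2, using $\mathcal A^m=\lim\hat Z^K$. The tail (2) is derived in Appendix B. For $Z^K$ the pressure is exactly $P_k=m_1+\dots+m_k$. The bounds (8) are uniform in $K$, so (7) gives (3).

Equation (2) determines $m_1$. Equation (3) for $k=1,2,\dots$ then determines $m_2,m_3,\dots$ in turn. Thus the law of $\mathcal A^m(0)$ determines $m$.

Multiplying all stiffnesses by $\lambda$ and dividing $V$ by $\lambda^2$ leaves $\Psi$ unchanged. Therefore $\mathcal A^{\lambda m}(0)=\lambda^{-2/3}\mathcal A^m(0)$ in law. Shifts are excluded by $\langle\mathcal A_1\rangle=0$. This proves the statement on proportional sequences.

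For $m\equiv1$, case (C) is the Gaussian unitary ensemble. So $2^{1/3}\mathcal A^m(0)$ is a shifted Airy point process [4]. In these units, (3) says that the first gap has density $r^2/2$ near $r=0$, in agreement with [23].

Finally, let $m=(\epsilon,1,\epsilon,1,\dots)$. In this paragraph all constants are absolute. We have $\sigma_k\asymp1/\epsilon$, $P_1=\epsilon$, and $P_k\asymp k$ for $k\ge2$. By (8),

$$\langle y_1\rangle\asymp{\rm sd}(y_1)\asymp\epsilon^{-2/3},\qquad\langle y_k\rangle\asymp(\epsilon k)^{-1/3}\quad(k\ge2).$$

Repeat (13) with $k=2$. The factor $1/\epsilon$ in $\mathcal E(f)$ cancels against $1/\sigma_j$, and we find ${\rm sd}(\mathcal A_2)\le C\epsilon^{-1/3}$. Now

$$\mathcal A_1=y_1-\langle y_1\rangle+\mathcal A_2-\langle\mathcal A_2\rangle,\qquad y_1\ge0.$$

Hence ${\rm sd}(\mathcal A_1)\asymp\epsilon^{-2/3}$, and for some absolute $C_0$,

$${\rm Prob}\big(\mathcal A_1<-C_0\,{\rm sd}(\mathcal A_1)\big)\to0\qquad(\epsilon\to0).$$

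For a centered Tracy–Widom variable this probability is a positive constant. ∎

### D. Minimal height

We prove Theorem 3. The line $\zeta^N_{K+1}$ now serves as a ceiling, and dilations take the place of shifts.

By Proposition 4, $p=P_N\asymp gN$ and $P_{N-j}/p\to1$ for fixed $j$. Lemma 2 and (F4) show that $(\zeta^N)$ is tight and that every limit point satisfies (4).

Let $R=\langle\zeta^N_{K+1}\rangle\asymp K$ and $R_\pm=R\pm\sqrt K$. Taking $f=F=h_{N-K}$ in (9) gives ${\rm sd}(\zeta^N_{K+1})\le CK^{1/4}$. By (F1) and (F4), with probability $1-o(1)$,

$$R_-\le\zeta^N_{K+1}(t)\le R_+\qquad(|t|\le K^6).$$

On $[0,R_+]$ the rescaled potential has slope at most $g/p\to0$. It can be dropped from the conditional law of the lowest $K$ lines.

Let $\eta=K^{-7}$. Let $B^\pm$ be the stationary system of $K$ lines with stiffnesses $n_1,\dots,n_K$ in the box $(0,R_\pm)$, with potential $\mp\eta h^2/2$. Define

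$$X^\pm(t)=\lambda_\pm(t)\,B^\pm(\tau_\pm(t)),\qquad\lambda_\pm(t)=\sqrt{1\pm\eta t^2},\qquad\tau_\pm(t)=\int_0^t\lambda_\pm^{-2}.$$

For $X=\lambda B(\tau)$, integration by parts gives

$$\int\dot X^2\,dt=\int\big(B'^2-\lambda^3\ddot\lambda\,B^2\big)\,d\tau+\text{endpoint terms}.$$

Here $\lambda_\pm^3\ddot\lambda_\pm=\pm\eta$. So $X^\pm$ satisfies (F2) with zero potential, floor $0$ and ceiling $R_\pm\lambda_\pm(t)$.

Choose $T_\pm\le K^6$ with $\lambda_+(T_+)=KR_+$ and $R_-\lambda_-(T_-)=1/K$. The kinetic energy of $B^+$ is $O(K)$, so Hardy's inequality gives $\langle(B_1^+)^{-2}\rangle\le CK$. Hence, with probability $1-o(1)$, all lines of $X^+$ exceed $R_+$ at the times $\pm T_+$. At the times $\pm T_-$, all lines of $X^-$ lie below $1/K$, while $\zeta^N_1>1/K$ with probability $1-o(1)$. By (F3),

$$\langle\phi(X^-)\rangle-o(1)\le\langle\phi(\zeta^N)\rangle\le\langle\phi(X^+)\rangle+o(1).\tag{16}$$

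We next remove the small potential of $B^\pm$. Its total size is $O(\eta K^3)$. The configuration space is convex, with squared diameter $O(K^3)$, so the spectral gap without potential is at least $cK^{-3}$ [24]. By the variational principle, the squared $L^2$ distance between the two ground states is $O(\eta K^6)=o(1)$. By the Feynman–Kac formula, the path laws on bounded intervals are then $o(1)$ apart in total variation.

Let $B^K$ be the system without potential in $(0,K)$, and write $D_aB(t)=aB(t/a^2)$. The left half of (16) and (F4) show that $(B^K)$ is tight. Since $R_\pm/R\to1$, $\lambda_\pm(t)\to1$ and $\tau_\pm(t)\to t$, we conclude that

$$\langle\phi(\zeta^N)\rangle-\langle\phi(D_{R/K}B^K)\rangle=o(1).$$

Fix a limit point $B$ of $(B^K)$, chosen without reference to $V$. Every limit point of $(\zeta^N)$ equals $D_aB$ for some $a>0$. Equation (4) with $j=0$ fixes $a$. This proves convergence and independence of $V$.

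Equation (4) determines $n_1,n_2,\dots$ in turn. The scaling of Section III C gives $\mathcal B^{\lambda n}(0)=\lambda^{-1/3}\mathcal B^n(0)$ in law, and the last assertion follows. ∎

## IV. Conclusion

In the model (1), the exponents of the extreme heights found in [3] hold for arbitrary bounded stiffnesses, and the limit laws do not depend on the confining potential. The Airy and Bessel processes themselves require identical interfaces. Each is one member of a family indexed by infinite sequences of stiffnesses, and non-proportional sequences give different members.

Several questions remain. We have centered the top line by its mean and have no explicit formula for that mean. We have not computed the left tail of $\mathcal A_1$, and we have separated its law from the Tracy–Widom law only for strongly alternating stiffnesses. Lemma 1 uses the proportionality of the potential to the stiffness, so a potential acting equally on unequal interfaces would need another argument. The local statistics in the bulk are also left open.

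## Appendix A: Proof of the covariance inequality

Split $f$ into its parts with odd and with even indices. It suffices to treat one part, with index set $S$. Apply Lemma 1 and rescale the coordinates. The operator becomes $-\frac12\Delta+W$ on $\mathbb R^d$. Here $W$ is convex, infinite outside the domain, and invariant under rotations of each $Y_k$. The rescaling divides $Y_k$ by $\sqrt{\sigma_k}$, so (9) reduces to

$${\rm Cov}(f,F)^2\le C\,\mathcal E(F)\sum_ka_k^2\langle|Y_k|\rangle^4,\qquad f=\sum_{k\in S}a_k|Y_k|.\tag{A1}$$

**Smoothing.** We may assume that $W$ is finite, smooth and uniformly convex. To see this, take the infimal convolution of $W$ with $j|z|$, mollify radially at scale $j^{-2}$, and add $|z|^2/j$. These potentials keep the symmetries and share a lower bound $c|z|-C$.

Compactly supported trial states show that their ground state energies have upper limit at most $E$. Their ground states are therefore precompact in $L^2$. By Fatou's lemma, every limit minimizes the original form, so it is the original ground state. Log-concavity gives uniform exponential tails, and both sides of (A1) converge.

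**A third order identity.** Write the ground state as $e^{-U}$ and let $Q={\rm Hess}\,U$. By (F1), $Q$ is uniformly positive. We have $\Lambda=-\frac12\Delta+\nabla U\cdot\nabla$ and

$$\nabla\Lambda=(\Lambda+Q)\nabla,$$

where $\Lambda$ acts on components. Differentiating $\frac12(|\nabla U|^2-\Delta U)=W-E$ twice gives

$$\Lambda Q+Q^2={\rm Hess}\,W.\tag{A2}$$

Let $v$ be a smooth compactly supported vector field, and let $\|\cdot\|$ be the $L^2$ norm in the ground state. The product rule reads

$$\Lambda(v_iv_j)=v_i\Lambda v_j+v_j\Lambda v_i-\nabla v_i\cdot\nabla v_j.$$

Multiply by $Q_{ij}$, sum, and use the symmetry of $\Lambda$:

$$2\langle\Lambda v\cdot Qv\rangle=\langle v\cdot(\Lambda Q)v\rangle+\sum_l\langle\partial_lv\cdot Q\,\partial_lv\rangle.$$

Together with (A2), this gives

$$\|(\Lambda+Q)v\|^2=\|\Lambda v\|^2+\sum_l\langle\partial_lv\cdot Q\,\partial_lv\rangle+\langle v\cdot({\rm Hess}\,W)v\rangle\ \ge\ \|\Lambda v\|^2.\tag{A3}$$

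The operator $\Lambda+Q$ is unitarily equivalent to a Schrödinger operator with a smooth matrix potential bounded below. It is therefore essentially self-adjoint on such fields, and the inequality extends to its domain.

**Duality.** Let $G=\Lambda^{-1}(f-\langle f\rangle)$ and $u=\nabla G=(\Lambda+Q)^{-1}\nabla f$. The Cauchy–Schwarz inequality for $\mathcal E$ gives

$${\rm Cov}(f,F)^2\le\tfrac12\|u\|^2\,\mathcal E(F).$$

Suppose that $\nabla f=\Lambda w$ with $w\in L^2$. Put $v=(\Lambda+Q)^{-1}u$. By (A3),

$$\|u\|^2=\langle\nabla f\cdot v\rangle=\langle w\cdot\Lambda v\rangle\le\|w\|\,\|u\|.$$

It remains to find such a $w$ with $\|w\|^2\le C\sum_ka_k^2\langle|Y_k|\rangle^4$.

**Decorrelation of the directions.** The $Y_k$ block of $\nabla f$ is $a_k\omega_k$, where $\omega_k=Y_k/|Y_k|$. The other components vanish. For a rotation invariant function $\varphi$,

$$\Lambda(\omega_k\varphi)=\omega_k\big(\Lambda+|Y_k|^{-2}\big)\varphi.$$

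The Feynman–Kac formula for the stationary diffusion therefore gives

$$\|e^{-t\Lambda}\omega_k\|^2=\Big\langle\exp\Big(-\int_0^{2t}|Y_k(s)|^{-2}ds\Big)\Big\rangle.$$

Use $e^{-z}\le Cz^{-4}$ and then Jensen's inequality for the time average. The right side is at most $Ct^{-4}\langle|Y_k|^8\rangle$, which is at most $Ct^{-4}\langle|Y_k|\rangle^8$ by log-concavity. It is also at most $1$. Hence

$$\int_0^\infty\|e^{-t\Lambda}\omega_k\|\,dt\le C\langle|Y_k|\rangle^2.$$

The field $w=\int_0^\infty e^{-t\Lambda}\nabla f\,dt$ has the required properties. This proves (A1). ∎

## Appendix B: The right tail

We prove bounds for $Z^K$ that are uniform in large $K$. They pass to the limit and give (2).

**Upper bound.** Let $e(\theta)$ be the ground state energy of the lines $2,\dots,K$ alone, with the extra term $\theta h_2$, $\theta\ge0$. Their pressures satisfy $P_k\ge c(k-1)$. Second order perturbation theory, (9) and (8) give

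$$0\le-e''(\theta)=2\sup_F\frac{{\rm Cov}(h_2,F)^2}{\mathcal E(F)}\le C\sum_{k\ge2}(k-1)^{-4/3}\le C.\tag{B1}$$

Let $E(\theta)$ be the energy of all $K$ lines with the extra term $\theta h_1$. For $0\le\theta\le1$,

$$e(m_1+\theta)\le E(\theta)\le e(m_1+\theta)+C.\tag{B2}$$

The lower bound uses $h_1>h_2$. For the upper bound, multiply the ground state of the lower lines by a fixed normalized bump function of $h_1-h_2$. The cross term in the kinetic energy integrates to zero.

Both $E$ and $e$ are concave. By (B1) and (B2),

$$\langle h_1\rangle=E'(0)\ge E(1)-E(0)\ge e'(0)-C,\qquad E(0)-e(0)\le m_1e'(0)+C.$$

With $\mu=\langle h_1\rangle+C$, we obtain the operator inequality

$$\hat H-E(0)\ge e(0)-E(0)+m_1h_1\ge m_1(h_1-\mu).$$

We now use Agmon's argument. Test this inequality on $e^{\varphi(h_1)}\Psi$, with $\varphi$ bounded and Lipschitz:

$$\Big\langle\Big[m_1(h_1-\mu)-\frac{\varphi'^2}{2m_1}\Big]e^{2\varphi}\Big\rangle\le0.$$

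Take truncations of $\varphi=(1-\epsilon)\frac{2\sqrt2}3m_1(h_1-\mu)_+^{3/2}$. In the limit, using (11),

$$\epsilon\,\big\langle(h_1-\mu)_+e^{2\varphi}\big\rangle\le\langle(\mu-h_1)_+\rangle\le C.$$

Markov's inequality and $\epsilon\to0$ give the upper bound in (2).

**Lower bound.** We let the top line leave its floor tangentially, as in the tangent method used in [25]. Put $T=\sqrt{2(1+\epsilon)s}$. For large $s$, Proposition 4, (F1) and (F4) show that

$$h_2>\langle h_1\rangle-\epsilon s+1\quad\text{on }[-T,T]$$

with probability at least $1/2$. On this event, (F3) allows us to lower the floor of $h_1$ to $\langle h_1\rangle-\epsilon s$, and its endpoints to one unit above that level.

Measure heights from the new floor. The top line is now a Brownian bridge with the weight $e^{-m_1\int h}\mathbf 1_{h>0}$. This weight is at most $1$, and so is its normalization constant.

Let $\psi(t)=\frac12(T-|t|)^2$. Every path at uniform distance less than $1$ from $1+\psi$ is positive and exceeds $(1+\epsilon)s$ at $t=0$. A centered bridge stays in $(-1,1)$ with probability at least $e^{-CT}$. By the Cameron–Martin formula and the symmetry of this event, these paths have total weight at least

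$$\exp\Big\{-m_1\int_{-T}^T\big(\tfrac12\psi'^2+\psi\big)dt-CT\Big\}=\exp\Big\{-\tfrac23m_1T^3-CT\Big\}.$$

Since $\frac23T^3=\frac{4\sqrt2}3[(1+\epsilon)s]^{3/2}$, letting $\epsilon\to0$ completes the proof of (2). ∎
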